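\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Optimal perturbations of hidden Markov models\\ and the uniform mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Markov model can be generated from its initial state and a sequence of independent instructions. With the best choice of instructions, how many positions are altered when one of these inputs is changed? For a reversible hidden chain on a Polish space, we show that the worst-case answer is the uniform ($L^\infty$) mixing time, up to absolute constants. This gives a coupling characterization of that time: it is comparable to the least $\ell$ such that the trajectories from any two states can be coupled to disagree at most $\ell$ times, almost surely. We also determine the optimal $L^r$ size of the perturbation, with constants independent of $r$. Without reversibility, the same equivalences hold once each quantity is summed over the chain and its time reversal.
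\end{abstract}

\section{Introduction}

Let $Z=(Z_t)_{t\ge0}$ be a Markov chain with kernel $P$ and invariant probability $\pi$, on a Polish space $\cS$ with at least two points. Let $X=(X_t)_{t\geq 0}$ be its observations: given $Z$ they are independent, and $X_t$ has law $Q(Z_t,\cdot)$ on a Polish space $\mathcal A$. A \emph{system of instructions} for this hidden Markov model consists of independent random variables $R=(R_0,R_1,\ldots)$ and a measurable map $\gamma$ such that, for every $x\in\cS$, the sequence $\gamma(x,R)$ has the law of $(Z_t,X_t)_{t\ge0}$ started at $Z_0=x$. Write $R^j$ for $R$ with $R_j$ resampled, and $d_H$ for the number of times at which two sequences differ. For $1\le r\le\infty$, we study the least possible effect of changing one input,
\begin{align*}
L_r(P)\coloneqq\inf_{(R,\gamma)}\ \sup_{x,y,j}\ \max\Big\{\big\|d_H(\gamma(x,R),\gamma(y,R))\big\|_r,\ \big\|d_H(\gamma(x,R),\gamma(x,R^j))\big\|_r\Big\},
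\end{align*}
together with its counterpart for a single pair of trajectories,
\begin{align*}
\ell_r(P)\coloneqq\sup_{x,y}\ \inf\big\{\|d_H(Z,Z')\|_r:\ (Z,Z')\text{ couples the chains started at }x\text{ and }y\big\}.
\end{align*}
Clearly $1\le \ell_r\le L_r$. None of our bounds depends on $Q$, so it is left out of the notation.

The terminology and the motivation come from Houdr\'e and Kerchev~\cite{HK}, who use instructions to carry the normal approximation bounds of~\cite{C,LRP} over to hidden Markov models. They keep one instruction for the initial state, and one for each later time and state. After a change, the two trajectories move independently until they meet. The perturbation thus has a geometric tail, and truncating it produces the logarithms in their rates. Its mean is a meeting time, which can be exponentially larger than the mixing time. It is then natural to ask how much of this is due to the chosen instructions, and how much is forced by the chain.

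For a reversible chain and a fixed finite $r$, maximal coupling~\cite{G} and regeneration~\cite{N} show that the answer is the total variation mixing time, up to a factor of order $r$. Couplings of this kind underlie the concentration inequalities of~\cite{M,Pa}. For recent work on representations by independent variables, see~\cite{CGT} on finitary codings and~\cite{GH} on random maps. The classical arguments give no bound at $r=\infty$. On the other side, the closest probabilistic description of the uniform mixing time that we know is due to Hermon and Peres~\cite{HP}, who characterize it for finite reversible chains through exit times of small sets. We are not aware of an earlier characterization by couplings.

We prove that, for reversible chains, $\ell_\infty$ and $L_\infty$ both have the order of the uniform mixing time, and we identify $\ell_r$ and $L_r$ uniformly in $r$. Section~\ref{s:main} states the result and constructs the instructions. Section~\ref{s:bounds} proves the upper and lower bounds. It also finds the sharp loss at $r=\infty$ when the time reversal of a finite chain is ignored. Section~\ref{s:app} returns to functions of hidden Markov models and gives examples.

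\section{Perturbations via mixing times}\label{s:main}

For $1\le r\le\infty$, let $\tau(r)$ be the least integer $t\ge1$, or $\infty$ if there is none, such that
\begin{align}\label{eq:tau}
\tfrac12\pi(A)\le P^t(x,A)\le\tfrac32\pi(A)+2^{-r}\qquad\text{for all }x\in\cS\text{ and all Borel }A.
\end{align}
Each of the two inequalities, once true, remains true at all later times. For $r=\infty$, \eqref{eq:tau} says that $P^t(x,\cdot)$ has a density within $1/2$ of $1$, so $\tau(\infty)$ is the uniform mixing time. For $r=1$, the second inequality follows from the first one applied to $A^c$, so $\tau(1)$ is the separation time. For reversible chains this has the order of the total variation mixing time (see~\cite{LP}). In between, $\tau(r)$ is the time needed to mix uniformly apart from an excess mass $2^{-r}$.

Let $P^*$ be a time reversal of $P$, that is, any kernel with $\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx)$. Let $\tau^*(r)$ be the corresponding time for $P^*$.

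\begin{thm}\label{thm:main}
For every $1\le r\le\infty$,
\begin{align}
\label{eq:up} \ell_r(P)\le L_r(P)&\le 40\,\tau(r),\\
\label{eq:low} \tau(r)&\le 40\,\ell_r(P)+16\,\ell_r(P^*).
\end{align}
In particular, if $P$ is reversible, then
\begin{align*}
\frac{\tau(r)}{56}\le\ell_r(P)\le L_r(P)\le40\,\tau(r).
\end{align*}
In general these last inequalities hold for the sums $\tau(r)+\tau^*(r)$, $\ell_r(P)+\ell_r(P^*)$ and $L_r(P)+L_r(P^*)$.
\end{thm}

The case $r=\infty$ calls for an unusual coupling. If two trajectories stay together once they have met, and disagree at most $\ell$ times, then $P^\ell(x,\cdot)=P^\ell(y,\cdot)$. This already fails for a two-state chain with distinct rows. The trajectories must therefore be allowed to separate again. In our construction they disagree on a short initial interval and on at most one other short interval, which may be arbitrarily far away.

\begin{rem}
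As in~\cite{HK}, the initial state is an input of its own, and the lower bound comes from changing it. We make no claim about representations of the stationary process alone, in which $Z_0$ may be assembled from many inputs.
\end{rem}

\subsection{Construction of the instructions}\label{s:constr}

Fix $r$ with $\tau(r)<\infty$, and set
\begin{align*}
K\coloneqq5\tau(r),\qquad \eta\coloneqq2^{-r-4}.
\end{align*}
We first generate the skeleton $\xi_j=Z_{jK}$, and then fill in the other times. We use the standard facts that, on Polish spaces, densities and conditional laws of kernels have jointly measurable versions, and that any kernel can be sampled measurably from a uniform variable.

We begin by splitting $P^K$. Let $\Pi(x,\cdot)=\pi$. By~\eqref{eq:tau}, $T\coloneqq2P^{\tau(r)}-\Pi$ is a Markov kernel with $T(x,A)\le2\pi(A)+2^{1-r}$, and $T^5$ inherits this bound. Since $T\Pi=\Pi T=\Pi$, we have $P^K=(31\,\Pi+T^5)/32$. Let $\rho(x,\cdot)$ be the minimum of $2$ and the density of the absolutely continuous part of $T^5(x,\cdot)$. Its integral $m(x)$ with respect to $\pi$ satisfies
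\begin{align*}
0\le 1-m(x)=\sup_A\big(T^5(x,A)-2\pi(A)\big)\le2^{1-r}.
\end{align*}
Define $d(x,y)$ by $1+d(x,y)=(31+\rho(x,y))/(31+m(x))$. Then
\begin{align}\label{eq:d}
|d(x,y)|\le\frac{2}{31}<\frac18,\qquad\int d(x,y)\,\pi(dy)=0.
\end{align}
As $(31+m(x))/32\ge1-\eta$, there is a Markov kernel $H$ such that
\begin{align}\label{eq:split}
P^K(x,dy)=(1-\eta)\,(1+d(x,y))\,\pi(dy)+\eta\,H(x,dy).
\end{align}

We shall produce the chain with transition density $1+d$ from independent letters, by cutting time into random blocks and biasing \emph{only the last letter} of each block. The bias is defined as follows. A \emph{splitting} of a word $\mathbf y=(y_1,\ldots,y_n)\in\cS^n$, $n\geq2$, is a way of writing it as a concatenation $\mathbf y^1\cdots\mathbf y^k$ of $k\ge1$ words, each of length at least two. Put
\begin{align*}
w(\mathbf y)\coloneqq\prod_{i=1}^{n-1}d(y_i,y_{i+1}),\qquad
v(\mathbf y)\coloneqq2^{n+1}\sum_{\text{splittings}}(-1)^{k-1}w(\mathbf y^1)\cdots w(\mathbf y^k).
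\end{align*}

\begin{lem}\label{lem:words}
For every word $\mathbf y$ of length $n\ge2$, we have $|v(\mathbf y)|\le1$, $\int v(\mathbf y)\,\pi(dy_n)=0$, and
\begin{align}\label{eq:words}
2^{-n-1}\sum_{\text{\rm splittings}}v(\mathbf y^1)\cdots v(\mathbf y^k)=\sum_{\text{\rm splittings}}w(\mathbf y^1)\cdots w(\mathbf y^k).
\end{align}
\end{lem}

\begin{proof}
By~\eqref{eq:d}, $|v(\mathbf y)|\le b_n\coloneqq2^{n+1}\sum_{\text{splittings}}8^{-(n-k)}$. Here $b_2=1$ and $b_3=1/4$. For $n\ge4$, distinguishing whether the last piece has length at least three or exactly two gives $b_n=b_{n-1}/4+b_{n-2}/2$. Hence $b_n\le1$.

In each term of $v$, the letter $y_n$ occurs only through the factor $d(y_{n-1},y_n)$. The integral therefore vanishes.

Finally, expand each $v$ on the left of~\eqref{eq:words}. A given splitting into $k$ pieces arises by refining a splitting into $j$ pieces in $\binom{k-1}{j-1}$ ways. Its total coefficient is
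\[
2^{-n-1}\sum_{j=1}^k\binom{k-1}{j-1}2^{n+j}(-1)^{k-j}=(2-1)^{k-1}=1.\qedhere
\]
\end{proof}

The instructions are $R_j=(\beta_j,\ep_j,\ep_j',U_j,V_j)$, $j\ge0$, with all components independent. The variables $\ep_j,\ep_j'$ are fair coins with values in $\{0,1\}$, and $U_j,V_j$ are uniform on $(0,1)$. We take $\beta_0=1$, and $\beta_j$ Bernoulli with mean $\eta$ for $j\ge1$.

Call $j$ a \emph{start} if $\beta_j=1$. The \emph{left coin} of $j$ is $\ep_j'$ if $j$ is a start, and $\ep_{j-1}$ otherwise. An integer interval $[a,b]$ with $a<b$ is a \emph{block} if $(a,b]$ contains no start, the left coin of $a$ equals $1$, and
\begin{align*}
\ep_a=\cdots=\ep_{b-1}=0,\qquad\ep_b=1.
\end{align*}
Distinct blocks are disjoint. Set $\xi_0=x$ and, for $j\ge1$, use $U_j$ to draw $\xi_j$ from
\begin{align*}
\begin{cases}
H(\xi_{j-1},dy)&\text{if $j$ is a start},\\
\big(1+v(\xi_a,\ldots,\xi_{j-1},y)\big)\,\pi(dy)&\text{if $[a,j]$ is a block},\\
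\pi(dy)&\text{otherwise}.
\end{cases}
\end{align*}
The second line is a probability measure by Lemma~\ref{lem:words}. In the third case, $\xi_j$ is a fixed function of $U_j$ alone.

\begin{lem}\label{lem:law}
The sequence $(\xi_j)_{j\geq0}$ is a Markov chain with kernel $P^K$ started at $x$.
\end{lem}

\begin{proof}
Condition on all the $\beta_j$. Let $s$ be a start, and let $n>s$ be such that $(s,n]$ contains no start. By~\eqref{eq:split}, it suffices to show that, given $\xi_0,\ldots,\xi_s$, the vector $(\xi_{s+1},\ldots,\xi_n)$ has density $\prod_{j=s+1}^n(1+d(y_{j-1},y_j))$ with respect to $\pi^{\otimes(n-s)}$, where $y_s=\xi_s$.

The coins $\ep_s',\ep_s,\ldots,\ep_n$ are independent of $\xi_0,\ldots,\xi_s$. Given these coins as well, the density is $\prod_I(1+v(\mathbf y_I))$, the product being over the blocks $I\subseteq[s,n]$. Expanding and averaging over the coins gives
\begin{align}\label{eq:expand}
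\sum_{\mathcal I}\PP(\text{every }I\in\mathcal I\text{ is a block})\prod_{I\in\mathcal I}v(\mathbf y_I),
\end{align}
where $\mathcal I$ runs over the families of disjoint subintervals of $[s,n]$ having at least two points each.

Decompose the union of $\mathcal I$ into maximal intervals $J$ of consecutive integers. The event in~\eqref{eq:expand} prescribes $|J|+1$ coins for each $J$: the $\ep_j$ with $j\in J$, and the left coin of $\min J$. Different intervals $J$ involve different coins, so the probability is $\prod_J2^{-|J|-1}$. For a fixed union, choosing $\mathcal I$ amounts to choosing a splitting of each $J$. By~\eqref{eq:words}, the sum~\eqref{eq:expand} is thus $\sum_{\mathcal I}\prod_{I\in\mathcal I}w(\mathbf y_I)$. This is the expansion of $\prod_j(1+d(y_{j-1},y_j))$, in which the selected edges $\{j-1,j\}$ are grouped into connected components.
\end{proof}

Finally, set $Z_{jK}=\xi_j$. For $j\ge1$, use $V_j$ to draw the bridge of the chain between the times $(j-1)K$ and $jK$, given its two endpoints, and then the observations at the times $(j-1)K+1,\ldots,jK$. Use $V_0$ to draw $X_0$. By Lemma~\ref{lem:law} and the Markov property, this defines a system of instructions $(R,\gamma)$.

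\begin{rem}
(i) The construction is sequential: the model up to time $jK$ is a function of $x,R_0,\ldots,R_j$.

(ii) Splitting a kernel by an independent coin is the usual device of regeneration~\cite{N}, and drawing a letter from a randomly chosen portion of the past is in the spirit of Kalikow~\cite{K}. What matters here is that the last letter of a block is never read by another block.
\end{rem}

\section{Quantitative bounds}\label{s:bounds}

\subsection{The upper bound}

\begin{prop}\label{prop:up}
For the system of Section~\ref{s:constr} and every $i\geq0$, there is an integer-valued $G\geq 0$, depending only on $(R_j)_{j>i}$, with the following properties. Any change of $R_i$, together with any change of $x$ if $i=0$, alters at most $20\,\tau(r)(1+G)$ positions. Moreover $\PP(G\ge k)\le2^{-rk}$ for $k\ge1$. If $r=\infty$, the altered positions lie in two intervals of at most $10\,\tau(\infty)$ points each.
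\end{prop}

\begin{proof}
Call $j>i$ \emph{marked} if $\ep_j=1$ or $\beta_j=1$, and let $j_1<j_2<\cdots$ be the marked indices. The letters $\xi_j$ with $j<i$ are unaffected by the change. So are those at unmarked indices $j>i$, since they depend on $U_j$ only.

Suppose that neither $j_m$ nor $j_{m+1}$ is a start. Then $\ep_{j_m}=1$, so a block ending at $j_{m+1}$ can only be $[j_m+1,j_{m+1}]$. Its coins are unchanged and its other indices are unmarked. Hence $\xi_{j_{m+1}}$ is unaffected. Since $\ep_{j_{m+1}}=1$, every later letter is computed from instructions and letters of index at least $j_{m+1}$. By induction these are unaffected too.

Let $G$ be the number of pairs $(j_1,j_2),(j_3,j_4),\ldots$ that precede the first pair containing no start. Only the $2G+2$ letters with indices $i,j_1,\ldots,j_{2G+1}$ can change. The letter $\xi_j$ and the variable $V_j$ enter the filling step only at times $t$ with $|t-jK|<K$. So at most $4K(1+G)$ positions are altered.

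The marked indices are starts independently of each other, each with probability $2\eta/(1+\eta)\le2\eta$. Therefore $\PP(G\ge k)\le(4\eta)^k\le2^{-rk}$. If $r=\infty$, there is no start after $0$, and $G=0$.
\end{proof}

For finite $r$, the triangle inequality gives $\|G\|_r\le\sum_{k\ge1}\PP(G\ge k)^{1/r}\le1$. This proves~\eqref{eq:up} for all $r$.

\subsection{The lower bound}

A coupling with few disagreements need not make the trajectories agree at any specified time. We get around this by following a martingale along both trajectories. Below, $\|g\|$ is the supremum of $|g|$ over $\cS$, and $\|g\|_2$ is its norm in $L^2(\pi)$.

\begin{lem}\label{lem:harnack}
Let $t\ge0$ be an integer and $\delta\ge0$. Assume that the chains from any two states can be coupled with $\PP(d_H(Z,Z')>t)\le\delta$. Then, for all measurable $g:\cS\to[0,1]$, all $x,y\in\cS$ and all $0<u<1$,
\begin{align}\label{eq:harnack}
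1-\delta\le\frac{1-P^tg(x)}{1-u}+\frac{P^tg(y)}{u}.
\end{align}
\end{lem}

\begin{proof}
Let $Z,Z'$ start at $x,y$. For $0\le s\le t$, set $M_s=P^{t-s}g(Z_s)$ and $M_s'=P^{t-s}g(Z_s')$. Each is a martingale with values in $[0,1]$, in the filtration of its own chain. If $d_H(Z,Z')\le t$, then $M_s=M_s'$ at one of these $t+1$ times. Hence
\begin{align}\label{eq:events}
\PP\Big(\min_{s\le t}M_s>u\Big)\le\delta+\PP\Big(\max_{s\le t}M_s'>u\Big).
\end{align}
Now apply Doob's maximal inequality to $1-M$ and to $M'$.
\end{proof}

Inequality~\eqref{eq:harnack} plays the role that Wang's Harnack inequality~\cite{W} plays for diffusions. We combine it with the classical duality argument that passes from $L^1$ to $L^\infty$ through $L^2$. Let
\begin{align*}
\alpha(t)\coloneqq\sup_{x,y}\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV},
\end{align*}
and define $\alpha^*$ in the same way for $P^*$. Recall that $\alpha$ is submultiplicative, and that $P^t$ multiplies the oscillation of a bounded function by at most $\alpha(t)$.

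\begin{prop}\label{prop:low}
Let $\delta\le2^{-r}$ and $t,t^*\geq 1$. Assume that~\eqref{eq:harnack} holds for $P^t$ and for $(P^*)^{t^*}$, and that $\alpha(t),\alpha^*(t^*)\le1/8$. Then $\tau(r)\le5t+2t^*$.
\end{prop}

\begin{proof}
Write $a=P^tg(x)$ and $b=P^tg(y)$. Then~\eqref{eq:harnack} reads $(a-u)/(1-u)\le\delta+b/u$, which implies $a\le\delta+u+b/u$. Optimizing in $u$ gives $a\le\delta+2\sqrt b$. Integrate in $y$ against $\pi$, use Jensen's inequality and rescale. For every bounded $g\ge0$, we obtain
\begin{align}\label{eq:sqrt}
\|P^tg\|\le\delta\|g\|+2\sqrt{\|g\|\,\pi(g)}.
\end{align}

Let $A$ be a Borel set and $p=\pi(A)$. Applying~\eqref{eq:sqrt} to $\one_A$, and then to $P^t\one_A$, gives
\begin{align*}
P^{2t}(x,A)\le\delta+2\sqrt{p(\delta+2\sqrt p)}\le2\delta+p+2\sqrt2\,p^{3/4}\le2\delta+4p^{3/4}.
\end{align*}
For $h:\cS\to[0,1]$, integrate this over the level sets of $h$. By Chebyshev's inequality,
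\begin{align}\label{eq:L2}
\|P^{2t}h\|\le2\delta+4\int_0^\infty\min\big\{1,(\|h\|_2/u)^{3/2}\big\}\,du=2\delta+12\|h\|_2.
\end{align}
The same bound holds for $(P^*)^{2t^*}$. Take $h=P^{2t^*}\one_A$. By duality,
\begin{align*}
\|h\|_2^2=\int_A(P^*)^{2t^*}h\,d\pi\le p\,(2\delta+12\|h\|_2),
\end{align*}
so $\|h\|_2\le12p+\delta/6$. By~\eqref{eq:L2}, the function $P^{2t+2t^*}\one_A$ takes its values in $[0,144p+4\delta]$. Its mean under $\pi$ is $p$. A further $3t$ steps divide its oscillation by at least $512$, and therefore
\begin{align*}
P^{5t+2t^*}(x,A)\le p+\frac{144p+4\delta}{512}\le\frac32p+2^{-r}.
\end{align*}

For the first inequality in~\eqref{eq:tau}, assume $p>0$. Let $\phi$ be the density of the absolutely continuous part of $P^t(x,\cdot)$. The function $\psi=P^{t^*}\one_A/p$ is the density of $\pi(\cdot\mid A)(P^*)^{t^*}$. Both laws are within $1/8$ of $\pi$ in total variation, so $\phi\wedge1$ and $\psi\wedge1$ have integrals at least $7/8$. Since $\phi\psi\ge(\phi\wedge1)+(\psi\wedge1)-1$,
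\begin{align*}
P^{t+t^*}(x,A)\ge p\int\phi\psi\,d\pi\ge\frac34p.
\end{align*}
This bound persists at time $5t+2t^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only~\eqref{eq:low} remains, and we may assume that its right-hand side is finite. Let $t=\lfloor8\ell_r(P)\rfloor$. The chains from any $x$ and $y$ have a coupling with $\|d_H(Z,Z')\|_r\le(t+1)/8$. Then $\PP(d_H(Z,Z')>t)\le8^{-r}$, so Lemma~\ref{lem:harnack} applies with $\delta=8^{-r}$. Since total variation distance does not increase with time,
\begin{align*}
(t+1)\,\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}\le\sum_{s=0}^t\PP(Z_s\ne Z_s')\le\frac{t+1}{8}.
\end{align*}
Thus $\alpha(t)\le1/8$. The same holds for $P^*$ with $t^*=\lfloor8\ell_r(P^*)\rfloor$, and Proposition~\ref{prop:low} gives~\eqref{eq:low}.
\end{proof}

\subsection{Bounds without the time reversal}

For finite $r$, the reversal cannot be dropped from~\eqref{eq:low}. Consider the winning streak chain on $\{0,\ldots,m\}$, which moves from $x$ to $0$ or to $(x+1)\wedge m$ with equal probabilities. Two copies driven by the same coins meet at the first reset, so $\ell_r=O(r)$. On the other hand $P^t(0,m)=0$ for $t<m$, so $\tau(r)\ge m$. For $r=\infty$ the loss is much smaller, and its order can be determined.

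\begin{prop}\label{prop:loglog}
Let $P$ be irreducible on a finite set, and let $\pi_*=\min_x\pi(x)$. Then
\begin{align*}
\tau(\infty)\le\big(4+\lceil\log_2\log_2(1/\pi_*)\rceil\big)\,\ell_\infty(P).
\end{align*}
For every $m\ge2$, there is such a chain with $\ell_\infty(P)\le3$, $\tau(\infty)\ge m$ and $\log_2\log_2(1/\pi_*)\le2m$.
\end{prop}

\begin{proof}
Assume that $\ell=\ell_\infty(P)$ is finite. Lemma~\ref{lem:harnack} applies with $t=\ell$ and $\delta=0$, and the choice $u=1/2$ gives $\alpha(\ell)\le1/2$. Iterating~\eqref{eq:sqrt} yields
\begin{align*}
P^{k\ell}(x,y)\le(4\pi(y))^{1-2^{-k}}.
\end{align*}
This is at most $8\pi(y)$ once $2^k\ge\log_2(1/\pi_*)$. After $4\ell$ more steps the oscillation in $x$ is at most $\pi(y)/2$, which proves the bound.

For the example, let $\cS=\{0,\ldots,m\}$. Define a probability $\nu$ by $\nu(1)=1/(4m)$ and $\nu(x+1)=\nu(x)^2$ for $1\le x<m$, so that $\nu(0)\ge3/4$. Writing $e_x$ for the unit mass at $x$, set
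\begin{align*}
P(0,\cdot)=P(m,\cdot)=\nu,\qquad P(x,\cdot)=\nu+\nu(x)(e_{x+1}-e_0)\quad\text{for }1\le x<m.
\end{align*}
All entries are positive, and $P(x,0)\ge1/2$. The stationary equations give $\pi(x)=x\nu(x)$ for $x\ge1$. Hence $\pi_*\ge(4m)^{-2^{m-1}}$, and
\begin{align*}
P^{m-1}(1,m)\ge\nu(1)\cdots\nu(m-1)=\nu(m)/\nu(1)=4\pi(m).
\end{align*}
This proves the claims on $\pi_*$ and $\tau(\infty)$.

Let $\mu_x$ be the law of $(Z_1,Z_2,\ldots)$ when $Z_0=x$. Let $[\mathbf y]$ be the law of the word $\mathbf y$ followed by a sample of $\mu_0$. Conditioning repeatedly on the first step gives, for $1\le x<m$,
\begin{align*}
\mu_x-\mu_0=\sum_{j=1}^{m-x}\theta_j\Big([x+1,\ldots,x+j-1,x+j]-[x+1,\ldots,x+j-1,0]\Big),
\end{align*}
where $\theta_j=\nu(x)\cdots\nu(x+j-1)$. The subtracted laws are $\mu_0$ conditioned on disjoint cylinders. The first cylinder has $\mu_0$-probability $\nu(0)\ge\theta_1$. For $j\ge2$, the $j$th one has probability at least
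\begin{align*}
\frac12\,\nu(x+1)\prod_{i=1}^{j-2}\nu(x+i)\ge\theta_j,
\end{align*}
because $\nu(x)\le1/2$ and $\nu(x+j-1)\le\nu(x+1)$. We may therefore take mass $\theta_j$ from the $j$th cylinder and change its $j$th letter to $x+j$. This turns $\mu_0$ into $\mu_x$ by changing at most one letter. Doing so for $x$ and for $y$ from the same sample of $\mu_0$, and counting time $0$, gives $\ell_\infty(P)\le3$.
\end{proof}

\section{Applications}\label{s:app}

Throughout this section, $W=f(X_1,\ldots,X_n)$, where $f$ is measurable and satisfies $|f(\mathbf a)-f(\mathbf b)|\le c\,d_H(\mathbf a,\mathbf b)$. We write $\PP_\mu$ for the law of the model with initial distribution $\mu$.

\subsection{Dependence on the initial distribution}

An almost sure bound on the perturbation controls all the quantiles of $W$ at once, however far in the tails they are.

\begin{thm}\label{thm:quant}
{\rm(i)} If $\tau(\infty)<\infty$, then for all initial distributions $\mu,\nu$ and all real $z$,
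\begin{align*}
\PP_\mu\big(W\ge z+20c\,\tau(\infty)\big)\le\PP_\nu(W\ge z).
\end{align*}
Hence, for fixed $a\in\mathbb R$ and $\sigma>0$, the Kolmogorov distance between $(W-a)/\sigma$ and the standard normal law changes by at most $8c\,\tau(\infty)/\sigma$ when the initial distribution is changed.

{\rm(ii)} Conversely, let $P$ be reversible and $D\ge0$. Assume that $\PP_x(F\ge z+D)\le\PP_y(F\ge z)$ for all $x,y,z$ and all counts $F=\sum_{s=0}^t\one_{A_s}(Z_s)$, where $t\geq0$ and the $A_s$ are Borel sets. Then $D\ge\tau(\infty)/21$.
\end{thm}

\begin{proof}
(i) Use the same instructions, with $r=\infty$, for both initial states. By Proposition~\ref{prop:up}, the two values of $W$ differ by at most $20c\,\tau(\infty)$. The last claim follows because the normal density is bounded by $2/5$.

(ii) Let $t\ge\lfloor D\rfloor$ and $A_s=\{P^{t-s}g>u\}$. Since $t+1-D>0$, the hypothesis gives $\PP_x(F=t+1)\le\PP_y(F\ge1)$. This is~\eqref{eq:events} with $\delta=0$, so~\eqref{eq:harnack} holds for all such $t$. Taking $u=1/2$ gives $\alpha(\lfloor D\rfloor)\le1/2$, and in particular $D\geq1$. Now apply Proposition~\ref{prop:low} with $t=t^*=3\lfloor D\rfloor$.
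\end{proof}

The largest shift of a quantile between two conditional laws is also the quantity that sets the noise level in the Wasserstein privacy mechanism of~\cite{SWC}. Almost sure Hamming bounds between conditional laws appear as well in the stochastic covering property of~\cite{PP}, for negatively dependent variables.

\subsection{Remainder terms in Stein's method}

Besides variance terms, the bounds of~\cite{C,LRP} contain the two sums below, divided by $\mathrm{Var}(W)^{3/2}$. In~\cite{HK} these sums are of order $n(\ln n)^3$, with a constant that depends on the finite set $\cS$ and on $P$. The logarithm can be removed by integrating the geometric tail. Our instructions also replace the size of $\cS$ and the meeting time by the separation time.

\begin{cor}
Let $n\ge30\,\tau(1)$. For any initial distribution, $W$ has the law of a function $h$ of finitely many independent variables such that, if $\Delta_jh$ is the change in $h$ when the $j$th variable is resampled,
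\begin{align*}
\sum_j\EE|\Delta_jh|^3\le\sum_j\sqrt{\EE|\Delta_jh|^6}\le C\,c^3\,n\,\tau(1)^2,
\end{align*}
where $C$ is an absolute constant.
\end{cor}

\begin{proof}
As in Section~\ref{s:constr}, $P^{k\tau(1)}\geq(1-2^{-k})\Pi$, and so $\tau(6)\le6\tau(1)$. Use the instructions with $r=6$, for which $K\le30\,\tau(1)\le n$. Then $W$ depends only on $Z_0$ and $R_0,\ldots,R_{\lceil n/K\rceil}$, that is, on at most $4n/K$ variables. By Proposition~\ref{prop:up}, $\|\Delta_jh\|_6\le8cK$ for each of them. The second sum is therefore at most $2048\,c^3nK^2$.
\end{proof}

The variance terms depend on finer properties of $f$ and are not considered here.

\begin{rem}
We close with four reversible examples of Theorem~\ref{thm:main}.

(i) For the lazy walk on $\{0,1\}^k$, both $\tau(1)$ and $\tau(\infty)$ have order $k\log k$ (see~\cite{LP}). Hence so does $L_r$, uniformly in $r$. By contrast, two independent copies started at antipodal points need an expected time at least of order $2^k$ to meet.

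(ii) Let $P=(I+\Pi)/2$, with $\pi$ uniform on $m\geq2$ points. Then $P^t=2^{-t}I+(1-2^{-t})\Pi$, and $L_r$ has order $\min\{r,\log m\}$. The optimal perturbation grows with $r$ like the norm of a geometric variable, until it saturates at $r\approx\log m$.

(iii) For the lamplighter walk over the torus $\mathbb Z_k^2$, Peres and Revelle~\cite{PR} showed that the total variation and uniform mixing times have orders $k^2\log^2k$ and $k^4$. Two trajectories can thus be coupled with $O(k^2\log^2k)$ disagreements on average, while the best almost sure bound has order $k^4$.

(iv) If $P(x,\{x\})>0=\pi(\{x\})$ for some $x$, as for a Metropolis chain that rejects with positive probability and has a non-atomic target, then $\tau(\infty)=\infty$. No system of instructions has bounded perturbations, even when the chain is uniformly ergodic.
\end{rem}

\end{document}
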